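# Sharp Bounds for the Directed Krasnosel'skiĭ-Mann Iteration with Several Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the directed Krasnosel'skiĭ-Mann iteration in real Hilbert spaces, with a constant coefficient $\alpha\in(0,1)$ and $m$ previous directions weighted by constant factors of either sign. We determine two extremal values over the parameters that give weak convergence for all starting points and all non-expansive operators with a fixed point. The supremum of the sum of the factors is expressed by Jacobi elliptic functions, and it tends from below to $1-\alpha+\frac{\alpha}{2}\ln\alpha$ as $m\to\infty$. The infimum of the asymptotic worst-case constant in the $k^{-1/2}$ residual rate is explicit and has order $m^{-1/2}$. For $m=1$, the first result shows that some recently tabulated bounds fail on plane rotations.

**Keywords** Non-expansive operator, Krasnosel'skiĭ-Mann iteration, Directed factors, Worst-case rate, Elliptic functions

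**2020 MSC classification:** 47H09, 47J26, 30C10, 33E05.

## 1 Introduction

Many splitting methods are instances of the Krasnosel'skiĭ-Mann (KM) iteration [14, 17] for a non-expansive operator $T$. Its directed version [6, 8, 7] adds a multiple of the previous direction $x_k-x_{k-1}$ without changing the point at which $T$ is evaluated. This multiple is called the directed factor.

How large may the factor be? For constant parameters, [8] and [3] prove weak convergence in the same range, and [3] finds numerically that rotations leave little room beyond it. Larger bounds are tabulated in [7]. Schemes with several previous directions are studied in [2, 5, 13], where [13] allows a negative second factor. These works give sufficient conditions and do not say how much the extra directions can gain.

In this article, we answer this question for constant parameters and any number $m$ of directions. We optimize over all parameters that give weak convergence for all starting points and all non-expansive operators with a fixed point.

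- Theorem 5.1 gives the exact supremum of the sum of the factors, for every $m\ge1$ and every coefficient $\alpha\in(0,1)$. For $m=1$ it is the bound of [8], so the table in [7] is incorrect. Two directions already allow more, but no number of directions reaches $1-\alpha+\frac\alpha2\ln\alpha$.
- Let $R_k$ be the worst value of $\|x_k-T(x_k)\|$ when all starting points coincide and lie within distance one of a fixed point. Theorem 6.1 gives the exact asymptotics of $R_k$. Theorem 6.2 shows that the infimum of $\lim kR_k^2$ is
$$\min_{\tau>1}\frac{\tau^3}{e(\tau-1)(\tau+m)}\sim\frac{27}{4em}\qquad(m\to\infty).$$

To our knowledge, neither extremal problem has been solved before for general $m$. For the plain KM iteration, tight residual bounds were obtained in [12, 15], and they give $4/e$ at $\alpha=1/2$. The benefit of negative momentum on rotational dynamics was observed in [10].

Our main tool is Schur's algorithm [19], with the energy identity familiar from lattice filters [11]. The principle that linear stability of a multistep scheme yields nonlinear contractivity in a suitable norm is due to Dahlquist [4]. The new point is that, in Schur's coordinates, the first extremal problem becomes concave and explicitly solvable, while the second reduces to the Cauchy-Schwarz inequality.

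## 2 Preliminaries

This section fixes notation and collects the facts about polynomials that we need.

Throughout, $\mathcal H$ is a real Hilbert space, and $T:\mathcal H\to\mathcal H$ has a fixed point and satisfies $\|T(x)-T(x')\|\le\|x-x'\|$. The directed KM iteration with constant parameters is
$$x_{k+1}=(1-\alpha)x_k+\alpha T(x_k)+(1-\alpha)\delta(x_k-x_{k-1}).$$
The assumptions of [8, 3] reduce to $0\le\delta<1$ and $\alpha\delta(1+\delta)<(1-\delta)^2$, that is,
$$0\le\delta<\frac{2}{2+\alpha+\sqrt{\alpha^2+8\alpha}}.\tag{1}$$

For a sequence $x=\{x_k\}$, we write $(Sx)_k=x_{k-1}$ and $\nabla=I-S$.

Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions of modulus $\mu\in(0,1)$, and let $K=\int_0^1[(1-t^2)(1-\mu^2t^2)]^{-1/2}dt$. The addition theorem [21, Chap. 22] gives
$$\begin{aligned}\operatorname{sn}(v+a)+\operatorname{sn}(v-a)&=\frac{2\operatorname{sn}v\operatorname{cn}a\operatorname{dn}a}{1-\mu^2\operatorname{sn}^2v\operatorname{sn}^2a},\\ \operatorname{sn}(v+a)\operatorname{sn}(v-a)&=\frac{\operatorname{sn}^2v-\operatorname{sn}^2a}{1-\mu^2\operatorname{sn}^2v\operatorname{sn}^2a}.\end{aligned}\tag{2}$$

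**Lemma 2.1** ([1, Lemma 2.47 and Corollary 4.28]) *If $x_k-T(x_k)\to0$ and $\lim\|x_k-z\|$ exists for every fixed point $z$, then $\{x_k\}$ converges weakly to a fixed point.*

**Lemma 2.2** (Fejér-Riesz, [20, Sect. 1.2]) *A nonzero, nonnegative cosine polynomial of degree at most $n$ equals $|B(e^{i\theta})|^2$ for a real polynomial $B$ of degree at most $n$ with $B(0)>0$ and no zeros in $|w|<1$.*

Fix $n\ge1$. A real polynomial $A$ of degree at most $n$ is *admissible* if $A(1)=1$ and $|A(w)|\ge1$ for $|w|\le1$. It then has no zero in $[0,1]$, so $A(0)\ge1$. It is *strictly admissible* if, in addition, $|A(w)|>1$ for $|w|\le1$, $w\ne1$.

Given $y_1,\dots,y_n\in\mathbb R$, put $y_0=y_{n+1}=0$ and $t_j=y_{j+1}-y_j$. Define polynomials $A_j,B_j$ of degree at most $j$, for $0\le j\le n$, by
$$\binom{A_0}{B_0}=H(t_0)\binom10,\quad\binom{A_j}{B_j}=H(t_j)\binom{A_{j-1}}{wB_{j-1}},\quad H(t)=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.\tag{3}$$

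**Lemma 2.3** *(a) The polynomial $A_n$ is admissible, $|A_n|^2-|B_n|^2=1$ on $|w|=1$, and $B_j(1)=\sinh y_{j+1}$. Moreover,*
$$A_n(0)=\prod_{j=0}^n\cosh(y_{j+1}-y_j),\quad A_n'(1)=-\sum_{j=1}^n\sinh^2y_j,\quad B_n'(1)=\sum_{j=1}^n\sinh y_j\cosh y_j.\tag{4}$$

*(b) Let $A$ be admissible, and let $B$ be a real polynomial of degree at most $n$ with $|A|^2-|B|^2=1$ on $|w|=1$. Then $(A,B)=(A_n,B_n)$ for some $y_1,\dots,y_n$.*

*Proof* (a) We have $|A_j|^2-|B_j|^2=|A_{j-1}|^2-|w|^2|B_{j-1}|^2$. Hence $|A_n|^2-|B_n|^2\ge1$ for $|w|\le1$, with equality on the circle. Since $H(s)H(t)=H(s+t)$, we get $(A_j(1),B_j(1))=(\cosh y_{j+1},\sinh y_{j+1})$. The value at $0$ is immediate from (3). The product rule gives
$$\binom{A_n'(1)}{B_n'(1)}=\sum_{j=1}^nH(-y_j)\binom{0}{\sinh y_j},$$
which proves (4).

(b) Consider real polynomials $A,B$ of degree at most $j$ such that $A(0)>0$, $A$ has no zero in $|w|\le1$, and $|A|^2-|B|^2=1$ on the circle. We show by induction that they have the form (3) for some $t_0,\dots,t_j$. This is clear for $j=0$.

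For $j\ge1$, the maximum principle gives $|B/A|<1$ on the closed disc. Define $t_j,\tilde A,\tilde B$ by
$$\tanh t_j=\frac{B(0)}{A(0)},\qquad\binom{\tilde A}{w\tilde B}=H(-t_j)\binom AB.$$
Then $\tilde B$ is a polynomial of degree at most $j-1$. The polynomial $\tilde A$ has no zero in the closed disc, and $\tilde A(0)=A(0)/\cosh t_j>0$. Also,
$$\tilde A(w)\tilde A(1/w)-\tilde B(w)\tilde B(1/w)=1.$$
The coefficient of $w^j$ in this identity shows that $\deg\tilde A\le j-1$, so the induction hypothesis applies.

Finally, $1=A(1)=\cosh(t_0+\dots+t_n)$. Thus the $t_j$ sum to zero, and we take $y_j=t_0+\dots+t_{j-1}$. □

**Lemma 2.4** *Every admissible $A$ with $A(0)>1$ is a limit of strictly admissible polynomials with the same value at $0$.*

*Proof* On the circle, set
$$P_{\varepsilon,s}=1+s\left(|A|^2-1+\varepsilon|1-w|^2\right).$$
The mean of $\ln P_{\varepsilon,s}$ is continuous in $\varepsilon,s\ge0$ and strictly increasing in $s$. It vanishes at $s=0$ and equals $2\ln A(0)$ at $(\varepsilon,s)=(0,1)$. So for $\varepsilon>0$ it equals $2\ln A(0)$ at some $s_\varepsilon\in(0,1)$, and $s_\varepsilon\to1$ as $\varepsilon\to0$.

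Write $P_{\varepsilon,s_\varepsilon}=|A_\varepsilon|^2$ by Lemma 2.2. Then $A_\varepsilon(1)=1$, the mean value property gives $A_\varepsilon(0)=A(0)$, and the minimum modulus principle gives strict admissibility. The coefficients of $A_\varepsilon$ stay bounded as $\varepsilon\to0$. Any cluster point is admissible and has the same modulus as $A$ on the circle. Its ratio to $A$ is therefore constant, and this ratio is $1$ at $w=1$. □

## 3 Directed KM iteration with several directions

Here we describe the iteration, write down the bound on its factors, and compare this bound with earlier ones.

---

**Algorithm 3.1** directed KM iteration with $m\ge0$ directions

1: Choose $\alpha\in(0,1)$, $\beta_1,\dots,\beta_m\in\mathbb R$ and $x_{-m},\dots,x_0\in\mathcal H$.

2: For $k=0,1,\dots$, compute
$$x_{k+1}=(1-\alpha)x_k+\alpha T(x_k)+\sum_{j=1}^m\beta_j(x_{k+1-j}-x_{k-j}).\tag{5}$$

---

The algorithm starts *from rest* if $x_{-m}=\dots=x_0$. Its parameters are *convergent* if $\{x_k\}$ converges weakly to a fixed point for every $\mathcal H$, every $T$ and all starting points.

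We call $\beta=\sum_j\beta_j$ the *total directed factor*, and we set
$$\delta=\frac{\beta}{1-\alpha},\qquad\tau=\frac{1-\beta}{\alpha}.$$
When $\beta<1$ and $T(x)-x$ equals a constant vector $b$ along the orbit, the steady step of (5) is $b/\tau$. So, for fixed $\alpha$, the total factor determines the effective step length.

From now on, $n=m+1$ and
$$A(w)=\frac1\alpha\Big(1-(1-\alpha)w-(1-w)\sum_{j=1}^m\beta_jw^j\Big).\tag{6}$$
Then
$$(A(S)x)_k=T(x_{k-1})\ \ (k\ge1),\qquad A(0)=\frac1\alpha,\quad A(1)=1,\quad A'(1)=1-\tau.\tag{7}$$
Conversely, every real polynomial of degree at most $n$ with $A(0)=1/\alpha$ and $A(1)=1$ has the form (6).

For $m\ge1$, our bound is defined as follows. With $a=K/(m+2)$, choose the modulus $\mu$ so that
$$\alpha^2=\prod_{j=0}^{m+1}\Big(1-\mu^2\operatorname{sn}^2(2a)\operatorname{sn}^2\big((2j+1)a\big)\Big).\tag{8}$$
Set
$$p_j=\mu\operatorname{sn}(a)\operatorname{sn}(2ja),\qquad\tau_m=1+\sum_{j=1}^{m+1}\frac{p_j^2}{1-p_j^2},\qquad\bar\beta_m=1-\alpha\tau_m.\tag{9}$$
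Also put $\bar\beta_\infty=1-\alpha+\frac\alpha2\ln\alpha$ and $\bar\delta_m=\bar\beta_m/(1-\alpha)$.

Section 5 shows that $\bar\beta_m$ is well defined and sharp, and that $\bar\delta_1$ is the upper bound in (1). Table 1 gives rounded values for illustration.

Table 1: Comparison of [7, Table 1] with the sharp bounds on $\delta$

| $\alpha$ | 0.20 | 0.35 | 0.50 | 0.65 | 0.80 | 0.95 |
|---|---|---|---|---|---|---|
| $\bar\delta_1$ | 0.5746 | 0.4927 | 0.4384 | 0.3983 | 0.3668 | 0.3410 |
| listed in [7] for $m=1$ | 0.6389 | 0.5455 | 0.4769 | 0.4230 | 0.3795 | 0.3437 |
| $\bar\delta_2$ | 0.677 | 0.593 | 0.535 | 0.490 | 0.454 | 0.423 |
| $\bar\delta_\infty$ | 0.799 | 0.717 | 0.653 | 0.600 | 0.554 | 0.513 |

*Remark 3.1* All eighteen enlarged values in [7, Table 1] exceed $\bar\delta_1$. By Theorem 5.1, each gives an unbounded sequence for some plane rotation. This does not contradict the convergence theorem of [7], because these values do not satisfy its condition (10). That condition, with its auxiliary parameter $\sigma\in(0,1)$, implies $\delta<1$ and
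$$\alpha\delta(1+\delta)<(1-\delta)^2-\frac{(\sigma-\delta)^2}{\sigma}.$$
Hence it implies (1).

## 4 Weak convergence

In this section, we characterize the convergent parameters. We identify the plane with $\mathbb C$, so that a rotation is $T(x)=\lambda x$ with $|\lambda|=1$.

**Lemma 4.1** *If $A$ is not admissible, then there is a rotation for which Algorithm 3.1, started from rest at any $x_0\ne0$, is unbounded.*

*Proof* By linearity, take $x_0=1$. The sequence $\tilde x_k=x_k-1$, extended by zero to all $k\le0$, satisfies $(A(S)\tilde x)_k=\lambda\tilde x_{k-1}+\lambda-1$ for $k\ge1$. Therefore
$$\sum_{k\ge0}x_kw^k=\frac{G(w)}{A(w)-\lambda w},\qquad G(w)=\frac{A(w)-w}{1-w}.\tag{10}$$
If $\lambda\ne1$, any zero of the denominator in $|w|<1$ is a pole, and then $\{x_k\}$ is unbounded.

Suppose that no rotation gives an unbounded sequence. Then, on $0<|w|<1$, the function $A(w)/w$ omits every point of the unit circle other than $1$. Being an open map, it omits $1$ too. It has a pole at $0$, so $|A(w)|>|w|$ by connectedness. Thus $A$ has no zero in the disc and $|A|\ge1$ on the circle. By the minimum modulus principle, $A$ is admissible. □

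For the next two lemmas, let $A$ be strictly admissible. Define the integer $q\in[1,n]$ and the number $\kappa>0$ by
$$|A(e^{i\theta})|^2=1+\kappa\theta^{2q}+O(\theta^{2q+2}).\tag{11}$$
By Lemma 2.2, $|A|^2-1=|B|^2$ on the circle, where
$$B(w)=\sqrt\kappa\,(1-w)^qC(w),\qquad C(1)=1,$$
and $C$ has no zero in the closed disc. Represent $(A,B)$ by Lemma 2.3(b). For any sequence $x$ in $\mathcal H$, set
$$Q_k(x)=\|x_k\|^2+\sum_{j=0}^m\|(B_j(S)x)_k\|^2,\qquad[x]_k=\Big(\sum_{i=0}^m\|x_{k-i}\|^2\Big)^{1/2}.$$

Below, $c$ denotes constants depending only on the parameters. By Lemma 2.3 and (7), $1+\sum_{j=0}^mB_j(1)^2=\tau$. Moreover, $P(S)-P(1)I$ is divisible by $\nabla$ for every polynomial $P$. Consequently,
$$\big|Q_k(x)-\tau\|x_k\|^2\big|+\big|Q_k(x)-\tau\|(C(S)x)_k\|^2\big|\le c\,[x]_k[\nabla x]_k.\tag{12}$$

Now let $x$ be generated by Algorithm 3.1, and put $x_k=x_{-m}$ for $k<-m$. After a translation and a scaling, we may assume that a given fixed point is $0$ and that the starting points have norm at most one. Write
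$$u=C(S)x,\qquad\varphi_k=Q_k(x),\qquad\psi_k=Q_k(\nabla x).$$

**Lemma 4.2** *We have*
$$\varphi_k\le\varphi_{k-1}-\kappa\|\nabla^qu_k\|^2\qquad(k\ge1),\tag{13}$$
$$\psi_k\le\psi_{k-1}-\kappa\|\nabla^{q+1}u_k\|^2\qquad(k\ge2),\tag{14}$$
$$\|x_k-T(x_k)\|^2\le\tau\psi_k\qquad(k\ge1).\tag{15}$$

*Proof* For an arbitrary sequence $x$, (3) gives
$$\|(A_j(S)x)_k\|^2-\|(B_j(S)x)_k\|^2=\|(A_{j-1}(S)x)_k\|^2-\|(B_{j-1}(S)x)_{k-1}\|^2.$$
Summing over $j=1,\dots,n$, we obtain
$$Q_k(x)-Q_{k-1}(x)=\|(A(S)x)_k\|^2-\|x_{k-1}\|^2-\|(B(S)x)_k\|^2.\tag{16}$$
Apply this to the iterates and to their differences. Then (13) and (14) follow from (7) and non-expansiveness.

Next, polarize (16) and pair $x$ with a constant sequence $h$. Since $A(1)=1$ and $B(1)=0$, the bilinear form of $Q_{k+1}$ satisfies
$$Q_{k+1}(h,\nabla x)=Q_{k+1}(h,x)-Q_k(h,x)=\langle h,T(x_k)-x_k\rangle.$$
As $Q_{k+1}(h)=\tau\|h\|^2$, the Cauchy-Schwarz inequality gives $\|x_k-T(x_k)\|^2\le\tau\psi_{k+1}\le\tau\psi_k$. □

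**Lemma 4.3** *For every $M\ge1$ and every set $J$ of $M$ consecutive integers,*
$$\sum_{k\in J}\|\nabla^jx_k\|^2\le cM^{1-j/q}\qquad(0\le j\le q),\tag{17}$$
$$M\psi_M\le\sum_{k=1}^M\psi_k\le cM^{1-1/q},\tag{18}$$
$$\sum_{k\ge M}\|\nabla^{q+1}x_k\|^2\le cM^{-1/q}.\tag{19}$$

*Proof* By (13), $\sup_k\|x_k\|\le c$ and $\sum_{k\in\mathbb Z}\|\nabla^qu_k\|^2\le c$. The Taylor coefficients $d_i$ of $1/C$ decay exponentially, and $x=\sum_id_iS^iu$. Hence $\sum_{k\in\mathbb Z}\|\nabla^qx_k\|^2\le c$.

Define the norm of a polynomial in $S$ as the sum of the absolute values of its coefficients. Put
$$\ell=\lceil M^{1/(2q)}\rceil,\qquad W=\ell^{-1}(I+S+\dots+S^{\ell-1}).$$
Then $W$ has norm $1$, $\nabla W$ has norm $2/\ell$, and $I-W=\nabla V$ with $V$ of norm at most $\ell$. Expand
$$\nabla^j=\sum_{i=0}^q\binom qi\nabla^jW^i(I-W)^{q-i}.$$
Each term with $i\ge j$ has norm at most $c\ell^{-j}$. Each term with $i<j$ is $\nabla^q$ times a polynomial of norm at most $c\ell^{q-j}$. So the square root of the sum in (17) is at most $c(\ell^{-j}M^{1/2}+\ell^{q-j})$, which proves (17).

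Since $\psi_k$ is nonincreasing for $k\ge1$ and $\psi_k\le c[\nabla x]_k^2$, (18) follows.

By (14), (18) and the first paragraph,
$$\sum_{k\ge L}\|\nabla^{q+1}u_k\|^2\le c\max\{L,1\}^{-1/q}\qquad(L\in\mathbb Z).$$
By Minkowski's inequality, the square root of the sum in (19) is therefore at most $c\sum_i|d_i|\max\{M-i,1\}^{-1/(2q)}$. Since $M\le(1+i)\max\{M-i,1\}$, we get (19). □

**Theorem 4.1** *The parameters of Algorithm 3.1 are convergent if and only if $A$ is strictly admissible.*

*Proof* Let $A$ be strictly admissible, and normalize any fixed point to be $0$. By (18), $\psi_k\to0$. Thus $\nabla x_k\to0$ and, by (15), $x_k-T(x_k)\to0$. By (13), $\{x_k\}$ is bounded and $\varphi_k$ converges. So $\|x_k\|$ converges by (12), and Lemma 2.1 applies.

Conversely, let the parameters be convergent. By Lemma 4.1, $A$ is admissible. Suppose that $|A(w_0)|=1$ for some $w_0\ne1$ in the closed disc. Since $A$ is not constant, $|w_0|=1$. Then $x_k=w_0^{-k}$ solves (7) for the rotation $\lambda=A(w_0)/w_0$. This sequence does not converge, a contradiction. □

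*Example 4.1* Take $\alpha=\frac12$, $\beta_1=\frac38$ and $\beta_2=-\frac18$, so that $\delta=\frac12$. By the Eneström-Kakeya theorem, $4A(w)=8-7w+4w^2-w^3$ has no zero in the closed disc. Also,
$$|A(e^{i\theta})|^2-1=\tfrac14(1-\cos\theta)(16\cos^2\theta-23\cos\theta+9),$$
and the quadratic has negative discriminant. These parameters are therefore convergent, although $\delta$ exceeds both the bound (1) and the value listed in [7].

## 5 Upper bounds on directed factors

We now prove that (9) is the exact bound.

**Theorem 5.1** *Let $m\ge1$ and $\alpha\in(0,1)$. Equation (8) has a solution $\mu\in(0,1)$, and $\tau_m$ does not depend on the solution chosen. Moreover:*

*(i) If $\beta>\bar\beta_m$, then there is a plane rotation for which Algorithm 3.1, started from rest at any $x_0\ne0$, is unbounded.*

*(ii) The supremum of $\beta$ over all convergent parameters with these $m$ and $\alpha$ equals $\bar\beta_m$.*

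*(iii) We have*
$$\frac{m+2}{2}\big(\alpha^{-1/(m+2)}-1\big)\le\tau_m-1\le\frac{m+1}{2}\big(\alpha^{-2/(2m+1)}-1\big).$$
*In particular, $\bar\beta_m<\bar\beta_\infty$ and $\bar\beta_m\to\bar\beta_\infty$ as $m\to\infty$.*

*Proof* The product in (8) is continuous in $\mu$ and tends to $1$ as $\mu\to0$. As $\mu\to1$, we have $K\to\infty$. The integral defining $\operatorname{sn}$ gives $\operatorname{sn}v\ge\tanh v$ on $[0,K]$, so the factor with $j=0$ tends to $0$. Hence (8) has a solution. Fix any one.

We claim that
$$\tau_m=\min\{1-A'(1):\ A\text{ is admissible},\ A(0)=1/\alpha\}.\tag{20}$$

For $s\in[0,\infty)^n$, with $s_0=s_{n+1}=0$, set
$$\Phi(s)=\sum_{j=0}^n\ln\Big(\sqrt{(1+s_j)(1+s_{j+1})}+\sqrt{s_js_{j+1}}\Big).$$
Geometric means are concave, and the logarithm is concave and increasing. So $\Phi$ is concave.

By Lemmas 2.2 and 2.3, each $A$ in (20) comes from some $y_1,\dots,y_n$. With $s_j=\sinh^2y_j$, (4) gives
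$$\tau=1+\sum_{j=1}^ns_j,\qquad\ln A(0)\le\sum_{j=0}^n\ln\cosh(|y_j|+|y_{j+1}|)=\Phi(s).\tag{21}$$
Equality holds when the signs of the $y_j$ alternate.

In (9), we have $p_0=p_{n+1}=0$ and $0<p_j<1$ for $1\le j\le n$. Define
$$\tanh\eta_j=p_j,\qquad s_j^*=\sinh^2\eta_j=\frac{p_j^2}{1-p_j^2},\qquad\gamma_j=\tanh(\eta_j+\eta_{j+1}).$$
Apply (2) with $v=(2j+1)a$, and write $D=1-\mu^2\operatorname{sn}^2v\operatorname{sn}^2a$. Then
$$p_j+p_{j+1}=\frac{2\mu\operatorname{sn}a\operatorname{cn}a\operatorname{dn}a\operatorname{sn}v}{D},\qquad1+p_jp_{j+1}=\frac{1-\mu^2\operatorname{sn}^4a}{D}.$$
Dividing, and using the first formula in (2) with $v=a$, we get
$$\gamma_j=\mu\operatorname{sn}(2a)\operatorname{sn}\big((2j+1)a\big).$$
Hence, by (8),
$$\Phi(s^*)=-\frac12\sum_{j=0}^n\ln(1-\gamma_j^2)=\ln\frac1\alpha.$$

Next, (2) with $v=2ja$ gives
$$\gamma_{j-1}+\gamma_j=\nu\,\frac{2p_j}{1-p_j^2}=\nu\sinh2\eta_j,\qquad\nu:=\frac{\operatorname{sn}(2a)\operatorname{cn}a\operatorname{dn}a}{\operatorname{sn}a}>0.$$
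Therefore
$$\frac{\partial\Phi}{\partial s_j}(s^*)=\frac{\gamma_{j-1}+\gamma_j}{\sinh2\eta_j}=\nu\qquad(1\le j\le n).\tag{22}$$
Concavity and (21) now yield
$$\ln\frac1\alpha\le\Phi(s)\le\Phi(s^*)+\nu\sum_{j=1}^n(s_j-s_j^*)=\ln\frac1\alpha+\nu(\tau-\tau_m).$$
Thus $\tau\ge\tau_m$. The choice $y_j=(-1)^j\eta_j$ gives an admissible polynomial with $A(0)=1/\alpha$ and $\tau=\tau_m$. This proves (20), and so $\tau_m$ is independent of the solution $\mu$.

Since $\beta=1-\alpha\tau$, part (i) follows from (20) and Lemma 4.1. Part (ii) follows from (20), Lemma 2.4 and Theorem 4.1.

For (iii), each term of $\Phi(s)$ is at most $\ln(1+s_j+s_{j+1})$. Jensen's inequality gives
$$\ln\frac1\alpha=\Phi(s^*)\le(m+2)\ln\Big(1+\frac{2(\tau_m-1)}{m+2}\Big),$$
which is the lower bound. For the upper bound, take $y_j=(-1)^j\eta$ for $1\le j\le n$, where $r=\sinh^2\eta$ solves $(1+r)(1+2r)^m=1/\alpha$. Then $\tau_m-1\le(m+1)r$ and $(1+2r)^{m+1/2}\le1/\alpha$. Both bounds tend to $\frac12\ln(1/\alpha)$, and the lower bound strictly exceeds this limit. □

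*Remark 5.1* For $m=1$, we have $p_1=p_2$. Hence $\tau_1=1+2s_1^*$ and
$$\frac1\alpha=(1+s_1^*)(1+2s_1^*)=\frac{\tau_1(\tau_1+1)}2.\tag{23}$$
Solving this equation shows that $\bar\delta_1$ is the upper bound in (1).

*Remark 5.2* As $\alpha\to1$, (8) forces $\mu\to0$, and $\operatorname{sn}$ tends to $\sin$. Expanding (8) and (9) to order $\mu^2$ gives
$$\lim_{\alpha\to1}\bar\delta_m=\frac{\cos\frac{\pi}{m+2}}{1+\cos\frac{\pi}{m+2}}.$$
So the familiar bound $1/3$ is the first term of the sequence $1/3,\ \sqrt2-1,\ 1/\sqrt5,\dots$, which tends to $1/2$. This limiting case corresponds to Fejér's inequality for nonnegative trigonometric polynomials [9]. The elliptic solution of (22) was suggested by the similar solutions of McMillan's recurrence [18].

## 6 Rate of convergence

In this section, we determine how much the directions can improve the worst-case residual.

For fixed parameters, let $R_k$ be the supremum of $\|x_k-T(x_k)\|$ over all $\mathcal H$, all $T$ and all starts from rest within distance one of a fixed point.

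**Theorem 6.1** *For convergent parameters, with $q$ and $\kappa$ as in (11),*
$$\lim_{k\to\infty}k^{1/q}R_k^2=\tau^2\Big(\frac{\tau}{eq\kappa}\Big)^{1/q}.$$

*Proof* For a horizon $M$, put $\omega=(\tau/(q\kappa M))^{1/(2q)}$. We must show that $R_M^2\sim\tau^2\omega^2e^{-1/q}$ as $M\to\infty$.

*Lower bound.* The only zero of $A(w)-w$ in the closed disc is $w=1$. It is simple, because $\tau\ge1$ by (4). Choose $r>1$ so that there is no other zero in $|w|\le r$. By Rouché's theorem, for $\lambda$ near $1$ the polynomial $A(w)-\lambda w$ has exactly one zero $w_\lambda$ in that disc. By (10) and the residue theorem,
$$x_M=\frac{G(w_\lambda)}{\lambda-A'(w_\lambda)}\,w_\lambda^{-M-1}+O(r^{-M}),$$
uniformly for $\lambda$ near $1$. The fraction tends to $G(1)/\tau=1$ as $\lambda\to1$.

Consider $\ln|A(w)/w|$ at $w=e^{\rho+i\theta}$. Its $\rho$-derivative at $(0,0)$ is $-\tau$. On $\rho=0$, it is asymptotic to $\kappa\theta^{2q}/2$. By the implicit function theorem, it vanishes on a curve $\rho(\theta)\sim\kappa\theta^{2q}/(2\tau)$.

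Take $w=e^{\rho(\omega)+i\omega}$ and $\lambda=A(w)/w$. Then $|\lambda|=1$, $w_\lambda=w$, $|1-\lambda|\sim\tau\omega$ and $M\rho(\omega)\to1/(2q)$. So this rotation has
$$|x_M-\lambda x_M|^2\sim\tau^2\omega^2e^{-1/q}.$$

*Upper bound.* For each $M$, take an arbitrary instance from the definition of $R_M$, with fixed point $0$. By (15), it suffices to show that $\limsup\psi_M/(\tau\omega^2)\le e^{-1/q}$. On $(0,1]$, define
$$F_M(t)=\frac{\varphi_{\lceil tM\rceil}}{\tau},\qquad E_M(t)=\frac{\psi_{\lceil tM\rceil}}{\tau\omega^2}.$$
These functions are nonnegative and nonincreasing. We have $F_M\le1$, because $\varphi_0=\tau\|x_0\|^2$. By (18), $E_M(t)\le ct^{-1/q}$ and $\int_0^1E_M\le c$.

Pass to a subsequence realizing the upper limit. By Helly's selection theorem, we may also assume that $F_M\to F$ and $E_M\to E$ pointwise on $(0,1]$. The function $E$ is nonincreasing and, by Fatou's lemma, integrable. So $tE(t)\to0$ as $t\to0$. It remains to prove that $E(1)\le e^{-1/q}$.

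Fix $\chi\in C_c^\infty(0,1)$, and set
$$\chi_k=\chi(k/M),\qquad U_k=\chi_ku_k,\qquad I_j=\frac1{M\omega^{2j}}\sum_{k\in\mathbb Z}\|\nabla^jU_k\|^2.$$
By (17) and (19), for each fixed $\varepsilon>0$ and $0\le j\le q+1$,
$$\sum_{\varepsilon M\le k\le M}\big(\|\nabla^jx_k\|^2+\|\nabla^ju_k\|^2\big)=O(M\omega^{2j}).\tag{24}$$
Since $\nabla^i\chi_k=O(M^{-i})$ and $M\omega\to\infty$, the discrete Leibniz rule and (24) give
$$I_j=\frac1{M\omega^{2j}}\sum_k\chi_k^2\|\nabla^ju_k\|^2+o(1)\qquad(0\le j\le q+1).\tag{25}$$

Apply (12) to $x$ and to $\nabla x$. By (24) and the Cauchy-Schwarz inequality,
$$\sum_k\chi_k^2\big|\varphi_k-\tau\|u_k\|^2\big|=O(M\omega),\qquad\sum_k\chi_k^2\big|\psi_k-\tau\|\nabla u_k\|^2\big|=O(M\omega^3).$$
Dominated convergence then gives $I_0\to\int\chi^2F$ and $I_1\to\int\chi^2E$.

Next, multiply (13) and (14) by $\chi_k^2$ and sum by parts. Using (25) and $\kappa M\omega^{2q}=\tau/q$, we get
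$$\limsup I_q\le q\int(\chi^2)'F,\qquad\limsup I_{q+1}\le q\int(\chi^2)'E.$$

For integers $j\ge1$ and $\xi\ge0$, we have $\xi^j\ge j\xi-(j-1)$. Taking $\xi=|1-e^{i\theta}|^2/\omega^2$ in Parseval's identity for $U$ yields $I_j\ge jI_1-(j-1)I_0$. Therefore
$$\begin{aligned}q\int(\chi^2)'F&\ge\int\chi^2\big(qE-(q-1)F\big),\\ q\int(\chi^2)'E&\ge\int\chi^2\big((q+1)E-qF\big).\end{aligned}\tag{26}$$

Let $f(t)=(1-t)e^{t/q}$ and $g(t)=te^{t/q}$. These functions satisfy
$$qf'=-(q-1)f-qg,\qquad qg'=qf+(q+1)g.$$
Use the test function $\chi\sqrt f$ in the first inequality of (26) and $\chi\sqrt g$ in the second, and add. All terms without a derivative of $\chi$ cancel, leaving
$$\int(\chi^2)'Y\ge0,\qquad Y:=fF+gE.$$
Choose $\chi$ to rise monotonically from $0$ to $1$ within $(0,\varepsilon)$, to equal $1$ on $[\varepsilon,1-\varepsilon]$, and then to fall monotonically to $0$. Letting $\varepsilon\to0$, we obtain
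$$e^{1/q}E(1)\le Y(1-)\le Y(0+)=F(0+)\le1,$$
as required. □

**Theorem 6.2** *Let $m\ge0$. For all convergent parameters, $\tau>1$, the limit of $kR_k^2$ exists in $(0,\infty]$, and*
$$\lim_{k\to\infty}kR_k^2\ge\frac{\tau^3}{e(\tau-1)(\tau+m)}.\tag{27}$$
*The infimum $\Gamma_m$ of this limit over all convergent $(\alpha,\beta_1,\dots,\beta_m)$ equals the right-hand side of (27) at*
$$\tau=1-m+\sqrt{m^2+m+1}.\tag{28}$$
*In particular, $\Gamma_0=4/e$, $\Gamma_1=3\sqrt3/(2e)$, and $\Gamma_m\sim27/(4em)$ as $m\to\infty$.*

*Proof* Let $\kappa_1$ be the coefficient of $\theta^2$ in $|A(e^{i\theta})|^2$. By Theorem 6.1,
$$\lim_{k\to\infty}kR_k^2=\frac{\tau^3}{e\kappa_1},\tag{29}$$
where the value is $+\infty$ if $\kappa_1=0$.

Represent $A$ by Lemma 2.3. Since $A(0)>1$, some $y_j$ is nonzero, and so $\tau>1$. As $B(1)=0$, (4) and the Cauchy-Schwarz inequality give
$$\kappa_1=B'(1)^2=\Big(\sum_{j=1}^n\sinh y_j\cosh y_j\Big)^2\le\sum_{j=1}^n\sinh^2y_j\sum_{j=1}^n\cosh^2y_j=(\tau-1)(\tau+m).\tag{30}$$
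This proves (27). The derivative of its right-hand side has the sign of $\tau^2+2(m-1)\tau-3m$, so its minimum over $\tau>1$ is at (28).

For this $\tau$, take $y_1=\dots=y_n=\eta$ with $n\sinh^2\eta=\tau-1$. The resulting admissible polynomial has $A(0)>1$ and gives equality in (30). Both $\tau$ and $\kappa_1$ depend continuously on the coefficients of $A$. Hence Lemma 2.4, Theorem 4.1 and (29) show that convergent parameters approach the minimum. The asymptotic formula follows because (28) tends to $3/2$. □

*Remark 6.1* The extremal polynomial in this proof is $\cosh^2\eta-w^{m+1}\sinh^2\eta$. It corresponds to
$$x_{k+1}=(1-\alpha)x_{k-m}+\alpha T(x_k),\qquad\alpha=\frac{m+1}{m+\tau}.$$
This resembles Halpern's iteration [16], with a constant weight and a delayed iterate as the anchor. For $m\ge1$ the polynomial is not strictly admissible. Since equality in (30) forces $y_1=\dots=y_n$, the infimum $\Gamma_m$ is then not attained.

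**Corollary 6.1** *If the parameters are convergent and all $\beta_j$ are nonnegative, then $\beta\le\bar\beta_1$ and $\lim kR_k^2\ge4/e$, whatever the value of $m$.*

*Proof* Taylor expansion and (6) give
$$0\le\kappa_1=A'(1)^2-A'(1)-A''(1)=\tau(\tau-1)-\frac2\alpha\sum_{j=1}^mj\beta_j.$$
Since $\sum_jj\beta_j\ge\beta=1-\alpha\tau$, we get $\tau(\tau+1)\ge2/\alpha$. By (23), $\tau\ge\tau_1$, that is, $\beta\le\bar\beta_1$. Also $\kappa_1\le\tau(\tau-1)$, so the limit in (29) is at least $\tau^2/(e(\tau-1))\ge4/e$. □

## 7 Conclusions

For constant parameters, we have determined how far the directed KM iteration can be improved while keeping weak convergence for every non-expansive operator with a fixed point. With nonnegative factors, the bound of [8] cannot be exceeded, and the asymptotic worst-case residual is no better than that of the plain KM iteration with $\alpha=1/2$.

With factors of either sign, $m$ directions allow a total factor arbitrarily close to (9). A different choice of parameters brings $\lim kR_k^2$ arbitrarily close to $\Gamma_m$. Neither value can be improved. Our results do not cover parameters that vary with $k$.

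## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Combettes, P.L., Glaudin, L.E.: Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J. Optim. **27**(4), 2356-2380 (2017)
3. Cortild, D., Peypouquet, J.: Krasnoselskii-Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025). https://doi.org/10.1007/s10957-024-02600-5
4. Dahlquist, G.: G-stability is equivalent to A-stability. BIT **18**, 384-401 (1978)
5. Dong, Q.L., Huang, J.Z., Li, X.H., Cho, Y.J., Rassias, Th.M.: MiKM: multi-step inertial Krasnosel'skiĭ-Mann algorithm and its applications. J. Global Optim. **73**, 801-824 (2019)
6. Dong, Q.L., Yuan, H.B.: Accelerated Mann and CQ algorithms for finding a fixed point of a nonexpansive mapping. Fixed Point Theory Appl. **2015**, 125 (2015)
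7. Dong, Y.D.: Directed Krasnosel'skiĭ-Mann iteration. Preprint
8. Dong, Y.D., Sun, M.D.: New acceleration factors of the Krasnosel'skiĭ-Mann iteration. Results Math. **77**, 194 (2022)
9. Fejér, L.: Über trigonometrische Polynome. J. Reine Angew. Math. **146**, 53-82 (1916)
10. Gidel, G., Askari Hemmat, R., Pezeshki, M., Le Priol, R., Huang, G., Lacoste-Julien, S., Mitliagkas, I.: Negative momentum for improved game dynamics. In: Proceedings of AISTATS (2019). arXiv:1807.04740
11. Gray, A.H., Markel, J.D.: A normalized digital filter structure. IEEE Trans. Acoust. Speech Signal Process. **23**(3), 268-277 (1975)
12. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**(3), 1905-1921 (2020)
13. Iyiola, O.S., Shehu, Y.: Convergence results of two-step inertial proximal point algorithm. Appl. Numer. Math. **182**, 57-75 (2022)
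14. Krasnosel'skiĭ, M.A.: Two remarks on the method of successive approximations. Uspekhi Mat. Nauk **10**, 123-127 (1955)
15. Lieder, F.: Projection Based Methods for Conic Programming: Optimal First Order Complexities and Norm Constrained Quasi Newton Methods. Thesis, Heinrich-Heine-Universität Düsseldorf (2018)
16. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
17. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506-510 (1953)
18. McMillan, E.M.: A problem in the stability of periodic systems. In: Topics in Modern Physics: A Tribute to E.U. Condon, pp. 219-244. Colorado Associated University Press, Boulder (1971)
19. Schur, I.: Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind. J. Reine Angew. Math. **147**, 205-232 (1917)
20. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
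21. Whittaker, E.T., Watson, G.N.: A Course of Modern Analysis, 4th edn. Cambridge University Press, Cambridge (1927)
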